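# Indexability of Experiential Learning, by Interchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Zhang, and Hauser (2015) showed that a consumer who learns brand quality by experience, while facing random utility shocks, solves an indexable problem. This note gives a short proof. Buying a brand and then skipping it leads to the same distribution of states as skipping it and then buying it. This fact turns the Bellman equation into a monotone recursion for the advantage of buying, and indexability follows by induction. The proof takes no derivatives and needs no lemma on how the value function responds to the fixed reward. It covers every discount factor in (0, 1), every strictly increasing utility function, and all distributions of quality and shocks with finite expected utility.

The same argument covers exogenous Markov shocks that may signal quality, provided they are independent of the quality draws given the quality parameter. It also covers any discounted restless bandit with bounded rewards whose two transition kernels commute.

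Keywords: *forward-looking experiential learning, indexability, Whittle's index, restless bandits, interchange arguments*.

## 1. Introduction and Motivation

Consider a shopper who can try an unfamiliar brand of coffee or settle for an alternative of known value. A trial yields both a drink and information. Suppose that, at today's price, she prefers the alternative. Would she still prefer it if the alternative were permanently better?

The answer is less obvious than it appears. A better alternative raises the future value of both choices, and it might raise the future value of a trial by more. *Indexability* says that this effect never reverses her decision. It allows each brand to be summarized by one number, the value of the alternative at which she is indifferent. Lin, Zhang, and Hauser (2015), hereafter LZH, build their account of consumer learning on this property. Their main theorem, Proposition 1, establishes it for risk-neutral consumers, and their §8.1 extends it to general risk preferences.

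This note proves both results with one argument. The idea is to follow the *difference* between the values of buying and skipping, rather than either value. The difference obeys a recursion of its own, in which the fixed reward enters with a negative sign and the next occasion's difference enters monotonically. Hence the difference falls as the fixed reward rises.

We first state the problem and review related work. We then explain the recursion without shocks, state the theorem with shocks, and give two extensions. Appendix A contains the entire proof of the theorem.

## 2. The Canonical Learning Problem

Indexability concerns one brand at a time, so we omit the brand subscript. The brand has an unknown parameter $\theta$, and $s$ denotes the consumer's belief about it. Given $\theta$, the qualities $q_0,q_1,\dots$ are independent draws from $F(\cdot\,;\theta)$. The shocks $z_t=(\vec x_t,\epsilon_t)$ are independent draws from a known distribution $H$, and are independent of $\theta$ and the qualities.

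At occasion $t$ the consumer sees $z_t$ and takes one of two actions.

- If she *buys*, she receives $u_t=u(q_t+\vec\beta'\vec x_t+\epsilon_t)$, observes $q_t$, and updates $s$ by Bayes' rule.
- If she *skips*, she receives $\ell=u(\lambda)$, where $\lambda$ is the fixed reward, and $s$ is unchanged.

The utility function $u:\mathbb R\to\mathbb R$ is strictly increasing, and risk neutrality is the case $u(w)=w$. The consumer maximizes expected utility over an infinite horizon with discount factor $\delta\in(0,1)$.

To make the objective finite, we assume that in every initial state $(s,z)$ the quantities

$$r(s,z)=\mathbb E[u_0\mid s,z],\qquad M(s,z)=\sum_{t\ge0}\delta^t\,\mathbb E[\max\{u_t,0\}\mid s,z] \tag{1}$$

are finite. The expectations in the sum are equal for all $t\ge1$, so finite one-period expected utility suffices. Rewards need not be bounded.[^1]

[^1]: Condition (1) only spells out that the terms of the Bellman equation are finite. Suppose $r$ is finite but $M$ is not. Since $u$ is increasing, skipping now, buying at the next occasion if its shock exceeds today's, and skipping thereafter would have infinite value.

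Two averaging operators describe the dynamics:

$$Pf(s,z)=\mathbb E[f(s',z)\mid s],\qquad Qf(s,z)=\int f(s,z')\,H(dz').$$

Here $s'$ is the belief after one more quality draw. Thus $P$ adds one experience and $Q$ renews the shock. The order of the two averages is immaterial, so on functions bounded below

$$PQ=QP. \tag{2}$$

Let $V$ be the optimal value. Let $L$ and $B$ be the optimal values when the first action must be to skip and to buy, respectively. The Bellman equation, which is Equation 5 or 7 of LZH, reads

$$V=\max\{L,B\},\qquad L=\ell+\delta QV,\qquad B=r+\delta QPV. \tag{3}$$

We call $D=B-L$ the *advantage of buying*.

## 3. Related Literatures

### 3.1. Indexability

Gittins and Jones (1974) solved the bandit problem in which idle arms do not change. Whittle (1988) introduced indexability for arms that do, and showed that it can fail. Most proofs for particular models first identify the form of an optimal policy and then study how it moves with the fixed reward. Others verify partial conservation laws (Niño-Mora 2001). Niño-Mora (2023) reviews both approaches. Akbarzadeh and Mahajan (2022) give general sufficient conditions, which include a discount factor below one half and an active action that resets the state.

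The only earlier proof I know for the problem in §2 is in Online Appendix A of LZH. I could not consult that appendix while writing. As I recall it, the argument integrates out the shocks, bounds the derivative of the expected value function with respect to $\lambda$, and compares this derivative before and after a purchase. The proof below uses none of these steps.

### 3.2. Interchange Arguments

Exchanging two consecutive actions is a classical device. The closest precedent I recall is Berry's (1972) treatment of the Bernoulli two-armed bandit, developed further by Berry and Fristedt (1985). They express the advantage of one arm recursively through the positive and negative parts of later advantages. The recursion below is of that type, and the idea is theirs. The contribution here is to observe that it survives utility shocks and that it yields indexability directly.

## 4. The Interchange in the Absence of Utility Shocks

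The recursion is easiest to interpret when the shock is constant. Compare the two plans "buy, then skip" and "skip, then buy," each followed by optimal behavior. Both give the consumer one quality draw, so their continuation values cancel. The first plan exceeds the second by

$$(r+\delta\ell)-(\ell+\delta r)=(1-\delta)(r-\ell).$$

The consumer is not bound to the second action of either plan. If she buys first, the option to buy again is worth $\max\{D,0\}$ at her new belief. If she skips first, the option to skip again is worth $\max\{-D,0\}$ at her old belief. Therefore

$$D=(1-\delta)(r-\ell)+\delta P\max\{D,0\}-\delta\max\{-D,0\}. \tag{4}$$

A higher fixed reward lowers the first term. A lower advantage tomorrow makes the option to buy less valuable and the option to skip more valuable. All three effects therefore point the same way.

## 5. The Interchange in the Presence of Utility Shocks

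With shocks, a consumer who skips today may return tomorrow, so the problem is no longer one of optimal stopping. The interchange is unaffected. Either plan still produces one quality draw and two new shocks, and the continuation values still cancel.

### 5.1. A Higher Fixed Reward Lowers the Advantage of Buying

Let $S(\lambda)=\{(s,z):D(s,z;\lambda)\le0\}$ be the set of states in which skipping is optimal. This is the set in Equation 6 of LZH. The problem is stationary, so the set is the same at every occasion.

**Definition** (Whittle 1988). *The brand is indexable if $\lambda<\lambda'$ implies $S(\lambda)\subseteq S(\lambda')$.*

Appendix A proves the following result.

**Proposition 1.** *In the problem of §2, for every state $(s,z)$ and all $\lambda<\lambda'$,*

$$D(s,z;\lambda')\le D(s,z;\lambda)-(1-\delta)\,[u(\lambda')-u(\lambda)]. \tag{5}$$

*In particular, the brand is indexable. The same holds with any finite number of occasions remaining.*

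Taking $u(w)=w$ gives Proposition 1 of LZH. Taking any $u$ with $u'>0$ gives their extension to general risk preferences. The shock distribution may have atoms or bounded support, and ties between the actions need no separate treatment.

### 5.2. The Index Exists and Is Unique

Inequality (5) also rules out an interval of fixed rewards over which the consumer stays indifferent. Appendix B proves the following consequence.

**Corollary.** *In the problem of §2, suppose $u$ is also continuous. In each state exactly one fixed reward $W(s,z)$ makes the consumer indifferent, and skipping is optimal if and only if $\lambda\ge W(s,z)$. For every $\lambda$,*

$$|u(W(s,z))-u(\lambda)|\le \frac{|D(s,z;\lambda)|}{1-\delta}.$$

The number $W(s,z)$ is Whittle's index. The bound tells a researcher who computes it by search how far a trial value can be from the answer, in units of utility.

## 6. Further Explorations

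### 6.1. Persistent and Informative Shocks

The canonical model excludes prices that persist over time and advertising that signals quality, the latter being a feature of Erdem and Keane (1996). Both can be admitted, because the order in which conditionally independent signals arrive does not affect a Bayesian posterior.

Let $\theta$ and $z$ take values in Euclidean spaces. The vector $z$ may include signals that have no direct effect on utility. Let $s$ be the posterior given all observations so far, including the current shock. Appendix C proves the next two propositions.

**Proposition 2.** *Modify §2 so that, given $\theta$, the shocks form a Markov chain with a known kernel $K(dz'\mid z,\theta)$. Suppose this chain is unaffected by the consumer's choices and, given $\theta$, is independent of the quality draws. If the quantities in (1) are finite, then Proposition 1 and the Corollary continue to hold.*

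### 6.2. Other Restless Bandits

Learning matters in the proof only because it makes the two transitions commute. That property is a sufficient condition in its own right.

**Proposition 3.** *A restless bandit with bounded rewards and discount factor $\delta\in(0,1)$ is indexable if its active and passive transition kernels commute.*

## 7. Summary, Conclusions, and Future Research

The canonical learning problem is indexable because buying and skipping can be reordered without changing the distribution of the resulting state. One recursion and one induction establish this for all risk preferences.

These results concern the existence of the index. They do not show that choosing the brand with the highest index is optimal. They also leave open the question of switching costs raised by LZH. With such costs the state records the last action, so the two plans of §4 end in different states and their continuation values need not cancel.

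## Appendix A. Proof of Proposition 1

Put $V_0=0$. With $n\ge1$ occasions remaining, the values are

$$L_n=\ell+\delta QV_{n-1},\qquad B_n=r+\delta QPV_{n-1},\qquad V_n=\max\{L_n,B_n\},$$

and the advantage is $D_n=B_n-L_n$. All the averages below are finite.[^2]

[^2]: Skipping forever gives a lower bound on $V_n$, and collecting $|\ell|+\max\{u_t,0\}$ at every occasion gives an upper bound. Thus $-c\le V_n\le c+M$ with $c=|\ell|/(1-\delta)$. By iterated expectations, $PM=M$ and $\delta QM\le M$. Hence $PV_n$, $QV_n$, $QPV_n$, and $PL_n$ are finite. The bracket in (A2) equals $PV_n-V_n-\ell$, so it is integrable under $Q$.

**The recursion.** By (2), $PL_n-B_n=\ell-r$. Write the value in two ways:

$$V_n=L_n+\max\{D_n,0\},\qquad V_n=B_n-\min\{D_n,0\}.$$

Apply $P$ to the first equation and subtract the second:

$$PV_n-V_n=\ell-r+P\max\{D_n,0\}+\min\{D_n,0\}. \tag{A1}$$

By definition, $D_{n+1}=r-\ell+\delta Q(PV_n-V_n)$. Substituting (A1) gives

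$$D_{n+1}+(1-\delta)\ell=r+\delta Q\big[P\max\{D_n,0\}+\min\{D_n,0\}-r\big]. \tag{A2}$$

**The induction.** We claim that $D_n+(1-\delta)\ell$ is nonincreasing in $\ell$ in every state. For $n=1$ it equals $r-\delta\ell$. If the claim holds for $n$, then $D_n$ is nonincreasing in $\ell$. So is the right side of (A2), because $\max$, $\min$, $P$, and $Q$ preserve order and $r$ does not depend on $\ell$. This proves the claim, which is (5) for every finite horizon.

**The limit.** Under any strategy, the occasions $t\ge n$ contribute at most

$$\eta_n=\sum_{t\ge n}\delta^t\big(|\ell|+\mathbb E[\max\{u_t,0\}\mid s,z]\big),$$

and skipping at all of them contributes at least $-\eta_n$. Hence $|L-L_n|$ and $|B-B_n|$ are at most $\eta_n$, which tends to zero by (1). Thus $D_n\to D$, and (5) follows. In particular, $D(s,z;\lambda)\le0$ implies $D(s,z;\lambda')<0$, so $S(\lambda)\subseteq S(\lambda')$. ∎

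## Appendix B. Proof of the Corollary

Appendix A applies to every real $\ell$. The value of a strategy, when finite, is affine in $\ell$ with slope in $[0,1/(1-\delta)]$. The suprema $L$ and $B$ are therefore continuous in $\ell$, and so is $D$. Since $D+(1-\delta)\ell$ is nonincreasing, $D$ decreases strictly from $+\infty$ to $-\infty$. It has a unique zero $\ell^*$, and $|D|\ge(1-\delta)|\ell-\ell^*|$.

It remains to show that $\ell^*$ lies in the range of $u$. This range is an open interval $(a,b)$, possibly unbounded, and it contains $r$. If $\ell\ge b$, always skipping is optimal. If $\ell\le a$, always buying is optimal. In either case the expected continuation value does not depend on the first action, so $D=r-\ell\ne0$. Hence $\ell^*\in(a,b)$, and $W=u^{-1}(\ell^*)$ has the stated properties. ∎

## Appendix C. Proofs of Propositions 2 and 3

### C.1. Proposition 2

Keep $P$, and redefine $Qf(s,z)=\mathbb E[f(\tilde s,z')\mid s,z]$. Here $z'$ is the next shock and $\tilde s$ is the posterior after observing it. Then (3) is the Bellman equation of the modified problem.

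Draw $\theta$ from $s$. Given $\theta$, draw $q$ from $F(\cdot\,;\theta)$ and $z'$ from $K(\cdot\mid z,\theta)$ independently. Let $\hat s$ be the posterior given $(q,z')$. Conditioning first on $q$ shows that $\mathbb E f(\hat s,z')=PQf(s,z)$. Conditioning first on $z'$ shows that it equals $QPf(s,z)$. Thus (2) holds.

The law of the sequence $(u_t)$ still does not depend on the strategy, and iterated expectations still give $PM=M$ and $\delta QM\le M$. Appendices A and B therefore apply unchanged. ∎

### C.2. Proposition 3

Let the active and passive kernels be $P_1$ and $P_0$, with rewards $r_1$ and $r_0+\lambda$. Put

$$B_n=r_1+\delta P_1V_{n-1},\qquad L_n=r_0+\lambda+\delta P_0V_{n-1},$$

and define $V_n$ and $D_n$ as before. Commutation gives $P_1L_n-P_0B_n=\lambda+P_1r_0-P_0r_1$. The two expressions for $V_n$ in Appendix A then give

$$D_{n+1}+(1-\delta)\lambda=r_1-r_0+\delta P_1\big[r_0+\max\{D_n,0\}\big]+\delta P_0\big[\min\{D_n,0\}-r_1\big].$$

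Starting from $D_1=r_1-r_0-\lambda$, the same induction shows that $D_n+(1-\delta)\lambda$ is nonincreasing in $\lambda$. Rewards are bounded, so $D_n\to D$. Hence the passive set $\{D\le0\}$ grows with $\lambda$. ∎
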